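\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Stability Is Undecidable for Stochastic Bounded Confidence Dynamics with Averaging and Copying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic bounded confidence (SBC) dynamics combines linear opinion exchange, bounded confidence and noise. Stability conditions are known for several classes of networks, and finite time bounds are known for two agents and for bistar graphs. We show that neither a decidable stability criterion nor a computable time-uniform bound exists for general networks. In the networks we consider, every agent has standard Gaussian noise, agents meet in i.i.d.\ random matchings with a prescribed law, and an influenced agent either averages with its partner or copies it. The number of agents is part of the input. If all links are linear, stability is decidable. With a single bounded confidence link, it is $\Sigma^0_2$-complete, and hence strictly harder than the halting problem. Moreover, no algorithm separates unstable networks from those whose opinion differences have stretched exponential tails uniformly in time. The proof shows that rare visits of a follower pull one leader towards another, and that the strength of this pull at large distances can encode a computation.
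\end{abstract}

\begin{IEEEkeywords}
Opinion dynamics; Markov process; Stability; Undecidability.
\end{IEEEkeywords}

\section{Introduction}
A basic question about a society is whether its disagreements stay bounded or keep growing. A model of opinion formation should ideally let us answer it from a description of who meets whom and of how they react. When the disagreements stay bounded, we would also like to know how large they can be at a given time. This paper asks whether such answers can exist in general.

\subsection{Background and Motivation}
In linear dynamics \cite{DeGroot}, agents move towards their neighbors whatever their opinions are. In bounded confidence dynamics \cite{Deffuant,HK}, they respond only to nearby opinions. Baccelli, Chatterjee and Vishwanath \cite{BCV} introduced stochastic bounded confidence (SBC) dynamics, which contains both mechanisms and adds noise. They called the dynamics stable if the opinion differences converge in distribution, and they gave stability conditions, with converses in several settings. A continuous time version is studied in \cite{Woo}.

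Shree, Chatterjee and Jagannathan \cite{SCJ} initiated the finite time analysis. They gave concentration bounds for two agents and for a class of dynamics on a bistar graph, which has two leaders and their followers. They proposed extending the analysis to richer networks. The natural goal of this line of work is a criterion that recognizes the stable networks, together with an explicit finite time bound for each of them.

Stability is known to be undecidable for piecewise affine systems \cite{BBKPT}, and for constrained random walks and queueing networks \cite{Gamarnik,GK}. Influence systems with programmable communication graphs can simulate Turing machines \cite{Chazelle}. These constructions rely on deterministic transitions. In SBC dynamics with Gaussian noise, every opinion is perturbed at every step, the order of meetings is random, and every open set of states can be reached in one step. One could therefore hope that noise makes stability a tractable property.

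\subsection{Our Contributions}
We show that it does not. We use standard Gaussian noise, i.i.d.\ random matchings with a prescribed law, and the two update rules that appear in \cite{SCJ}, namely averaging and copying. Our networks have two leaders, and followers who also talk to one another. Every link is linear, except that one leader listens to one follower with bounded confidence.

We prove that no algorithm distinguishes unstable networks of this kind from those that satisfy a concentration bound of the form sought in \cite{SCJ}. It follows that no computable function of the network bounds the typical disagreement, even among the concentrated networks. We also determine the exact difficulty of deciding stability: the problem is $\Sigma^0_2$-complete. Without the nonlinear link it is decidable.

Several ingredients come from earlier work. The persistent fluctuation of linear followers between two stubborn agents was studied in \cite{ACFO}. Products of nonnegative matrices lead to undecidable problems in \cite{BT}. Checking a counter machine with a weighted automaton is a known technique \cite{ABK,DGM}, as is storing a counter in an exponent \cite{HKPV}. Our last step is a drift argument of Lamperti's type \cite{Lamperti}. What we add is a way to make the stability of a noisy system depend on the convergence of a series defined by an automaton, and a simulation of counter machines by such series.

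\subsection{Organization}
Sec.~\ref{sec:model} defines the dynamics and Sec.~\ref{sec:results} states the results. Sec.~\ref{sec:outline} derives them from a lemma about weighted words and a proposition about networks. Sec.~\ref{sec:network} constructs the network. The remaining proofs are in the appendices.

\section{Stochastic Bounded Confidence Dynamics}
\label{sec:model}
Let $(\mathcal V,\mathcal E)$ be a finite graph. Each edge $\{u,v\}$ has two influence functions $G_{u,v},G_{v,u}:[0,\infty)\to[0,1]$ and two weights $\mu_{u,v},\mu_{v,u}\in\{\frac12,1\}$. At each time $t$, a matching of the graph is drawn from a fixed distribution with rational probabilities, independently of the past. We call the possible matchings \emph{rounds}, and their sequence the \emph{schedule}.

If $u$ and $v$ are matched, then $u$ influences $v$ with probability $G_{u,v}(|X_u(t)-X_v(t)|)$. In that case,
\[
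X_v(t+1)=X_v(t)+\mu_{u,v}\big(X_u(t)-X_v(t)\big)+n_v(t).
\]
An agent that is not influenced updates as $X_v(t+1)=X_v(t)+n_v(t)$. The $n_v(t)$ are independent standard Gaussian variables, independent of the schedule. Weight $\frac12$ is the averaging rule of \cite[Sec.~II]{SCJ}. Weight $1$ is the copying rule of the followers in \cite[Sec.~V]{SCJ}.

\begin{definition}
A network is \emph{linear} if each influence function is identically $0$ or identically $1$. It is a \emph{one-link network} if this holds with a single exception, $G_{m,a}=\mathbf 1_{[0,1]}$, for which $\mu_{m,a}=\frac12$.
\end{definition}

Such networks have finite descriptions. Let $\bar X(t)$ be the opinion vector with its average subtracted, and let
\[
D(t)=\max_{u,v}|X_u(t)-X_v(t)|.
\]
We write $\PP_0$ for the law of the dynamics started from consensus. The network is \emph{stable} if $\bar X(t)$ converges in distribution under $\PP_0$. It is \emph{concentrated} if there are $C,c,\epsilon>0$ such that
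\begin{equation}\label{eq:conc}
\PP_0(D(t)\ge k)\le C\exp(-ck^{\epsilon})\qquad\text{for all }t,k\ge0 .
\end{equation}
Taking $k=t^{1/2-\beta}$ in \eqref{eq:conc} gives a bound of the form considered in \cite{SCJ}. Below, $C$ and $c$ are positive constants that may depend on the network and may change from line to line.

\begin{lemma}\label{lem:basic}
For a linear or one-link network, the following are equivalent.
\begin{enumerate}[(a)]
\item The network is stable.
\item There is an integer $k$ such that $\PP_0(D(t)>k)\le\frac12$ for all $t$.
\item There is a $k$ such that $\limsup_{n}\frac1n\sum_{t<n}\PP_0(D(t)\le k)>0$.
\end{enumerate}
When they hold, $\bar X(t)$ converges in total variation to the same law $\pi$ from every initial state, and $\PP_0(\bar X(t)\in\cdot)\le C\pi(\cdot)$ for all $t\ge1$. In all cases, $\PP_0(D(t)>k)$ can be computed to any precision from the network and the integers $t$ and $k$.
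\end{lemma}

The proof is in Appendix~\ref{app:basic}. In particular, concentrated networks are stable.

\section{Undecidability for Two-leader Dynamics}
\label{sec:results}
The networks that we construct have two leaders $a$ and $b$. Nobody influences $b$. Only the follower $m$ influences $a$, through the bounded confidence link. We write $Y(t)=X_b(t)-X_a(t)$.

\begin{theorem}\label{thm:gap}
There is an algorithm that converts a Turing machine into a one-link network with the following properties.
\begin{enumerate}[(a)]
\item If the machine halts on the empty input, the network is concentrated.
\item Otherwise the network is unstable, and for every $k$,
\begin{equation}\label{eq:null}
\frac1n\sum_{t<n}\PP_0(|Y(t)|\le k)=O(n^{-1/4}).
\end{equation}
\end{enumerate}
\end{theorem}

So stability and concentration are both undecidable. One might still hope for a formula that bounds the disagreement whenever the network happens to be concentrated. The next statement rules this out.

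\begin{proposition}\label{prop:nobound}
Let $B$ be a computable function that assigns an integer to every one-link network. There are a concentrated one-link network $\mathcal N$ and a time $t$ such that $\PP_0(D(t)>B(\mathcal N))>\frac12$.
\end{proposition}

For example, no computable expression in the number of agents and the smallest meeting probability bounds the median disagreement of all stable one-link networks.

Recall that a property is $\Sigma^0_2$ if it has the form $\exists k\,\forall t\,R$ with $R$ decidable. It is $\Sigma^0_2$-complete if, in addition, every such property is computably many-one reducible to it.

\begin{theorem}\label{thm:sigma}
Stability of one-link networks is $\Sigma^0_2$-complete.
\end{theorem}

In particular, neither the stable nor the unstable networks can be enumerated by an algorithm. Any sound method of proving stability by finite, mechanically checkable certificates must therefore miss some stable network. The same holds for instability.

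The nonlinear link is needed for these results. The following is a version, with noise, of the classical criterion for products of stochastic matrices; see \cite{BO} and the references there. We include its proof in Appendix~\ref{app:basic}.

\begin{proposition}\label{prop:linear}
Stability of linear networks is decidable.
\end{proposition}

\section{Proof Outline of Theorems~\ref{thm:gap} and~\ref{thm:sigma}}
\label{sec:outline}
Suppose that the leaders are at a large distance $y$, and that $m$ lies a random fraction $x$ of the way from $a$ to $b$. When $x$ is of order $1/y$, leader $a$ hears $m$ and is pulled slightly towards $b$. Against diffusion, the critical size of such a drift is $1/y$. Stability should thus depend on whether the probability that $x$ is of order $1/y$ is much larger or much smaller than $1/y$. We make the followers compute $x$ as a product of matrices.

\subsection{Weighted Words: A First Step}
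\begin{definition}
A function $f$ on the words over a finite alphabet $\Gamma$ is \emph{recognizable} if
\[
f(w_1\cdots w_n)=\beta^{\top}A_{w_n}\cdots A_{w_1}\alpha
\]
for vectors $\alpha,\beta$ and matrices $A_\sigma$, $\sigma\in\Gamma$, with nonnegative dyadic rational entries.
\end{definition}

We use three conditions on a strictly positive recognizable function $f$.
\begin{enumerate}[(C1)]
\item $\sum_w 1/f(w)<\infty$.
\item For every large $n$, some word $w$ of length $n$ satisfies $n^3\le1/f(w)\le2^{3\sqrt n}$.
\item There are $c_0,c_1,c_2>0$ and words $w^{N}$, $N\ge1$, with $|w^N|=c_1N+c_2$ and $f(w^N)=c_02^{-N}$.
\end{enumerate}

A \emph{counter machine} $\mathcal M$ has finitely many states, an initial state, and two counters that start at zero. Each state has either one transition, which increments a counter, or two. In the second case, one transition requires a given counter to be zero and changes nothing, and the other decrements that counter and requires it to be positive. So $\mathcal M$ has a unique infinite run. Some states are \emph{flagged}. Let $\mathcal S(\mathcal M)$ be the set of $L\ge1$ such that the state after $L$ steps is flagged. By Minsky's theorem \cite{Minsky}, such machines effectively simulate arbitrary programs, and one bit of the program can be kept in the state as the flag.

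\begin{lemma}\label{lem:words}
From $\mathcal M$ one can compute strictly positive recognizable functions $f_1$ and $f_2$ such that:
\begin{enumerate}[(a)]
\item $f_1$ satisfies (C1) if $\mathcal S(\mathcal M)$ is empty, and (C3) otherwise;
\item $f_2$ satisfies (C1) if $\mathcal S(\mathcal M)$ is finite, and (C2) if it is cofinite.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:words}. A word proposes a run of $\mathcal M$, and represents a counter value $i$ by a length $2^iN$. It earns a reward $2^N$ and pays a penalty that is exponential in its total arithmetic error. A false run needs an error of at least $N/4$, which costs more than the reward.

\subsection{Extending from Words to Opinions}
\begin{proposition}\label{prop:compile}
From a strictly positive recognizable $f$ one can compute a one-link network $\mathcal N(f)$ that satisfies \eqref{eq:null} under (C1), is stable under (C2), and is concentrated under (C3).
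\end{proposition}

The network is described in Sec.~\ref{sec:network}, and the proof is completed in Appendix~\ref{app:compile}. We now deduce the main results.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\mathcal M$ simulate the Turing machine and raise its flag if the simulation halts. Take $\mathcal N(f_1)$. By Lemma~\ref{lem:basic}, \eqref{eq:null} implies instability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nobound}]
Suppose that the statement fails for $B$, and let $\mathcal N$ be the network of Theorem~\ref{thm:gap}. Then the Turing machine runs forever if and only if $\PP_0(D(t)>B(\mathcal N))>\frac12$ for some $t$. By Lemma~\ref{lem:basic}, a search finds such a $t$ whenever it exists. Running this search alongside the machine decides the halting problem, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sigma}]
Condition (b) of Lemma~\ref{lem:basic} is $\Sigma^0_2$, because a violation of its inequality is detected by a finite computation.

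For hardness, let $\mathcal W_e$ be the $e$th recursively enumerable set. Finiteness of $\mathcal W_e$ is $\Sigma^0_2$-complete \cite{Soare}. Let $\varphi_i$ be the $i$th partial computable function with values in $\{0,1\}$. Let $\mathcal M_i$ compute $\varphi_i(0),\varphi_i(1),\dots$ in turn, keeping the latest value as its flag. Let $\mathcal N_i$ be the network $\mathcal N(f_2)$ of this machine.

Given $e$ and $i$, consider the following procedure. It sets a bit to $1$ and enumerates $\mathcal W_e$. When the $k$th element appears, it sets the bit to $0$ and searches for a $t$ with $\PP_0(D(t)>k)>\frac12$ in $\mathcal N_i$. If the search succeeds, it sets the bit to $1$ and resumes the enumeration. By the recursion theorem with parameters \cite{Soare}, we can compute $i=i(e)$ such that, for every $n$, $\varphi_i(n)$ is the bit after $n$ steps of the procedure for $e$ and $i$.

For this $i$, every search succeeds. Otherwise $\mathcal S(\mathcal M_i)$ would be finite, so $\mathcal N_i$ would satisfy \eqref{eq:null}, and the required $t$ would exist. If $\mathcal W_e$ is finite, then $\mathcal S(\mathcal M_i)$ is cofinite and $\mathcal N_i$ is stable. If $\mathcal W_e$ is infinite, then a search succeeds for every $k$, and $\mathcal N_i$ is unstable by Lemma~\ref{lem:basic}.
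\end{proof}

\section{SBC Dynamics on a Two-leader Social Graph}
\label{sec:network}
We now construct $\mathcal N(f)$. The \emph{position} of an agent is the opinion it would have if the noise and the bounded confidence link were removed, with $a$ at $0$ and $b$ at $1$.

We use three kinds of linear edges. On $v\Leftarrow u$, agent $v$ copies $u$, and $u$ is not influenced. On $u\leftrightarrow v$, both move to the midpoint. On the third kind, one agent moves to the midpoint and the other is not influenced. Each pair of agents will be used in only one way.

The followers are \emph{registers}, \emph{tokens} and \emph{relays}. Relays stand in for the leaders, who can meet only one agent at a time. Each register has its own $a$-relay, which is influenced only by copying $a$. Each token has two $b$-relays of its own, which are influenced only by copying $b$.

\subsection{Registers}
There are data registers and three auxiliary registers $g,g',g''$. Let $r$ be a data register, and let $r_1,r_2$ be data registers or leaders. The five \emph{actions}
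\[
g\Leftarrow r_1,\quad g'\Leftarrow r_2,\quad g\leftrightarrow g',\quad g''\Leftarrow g,\quad r\Leftarrow g''
\]
give $r$ the average of the positions of $r_1$ and $r_2$. With spare data registers, we can therefore form any dyadic convex combination of positions.

Choose $K_0$ so that the entries of $2^{-K_0}\alpha$ and the row sums of $2^{-K_0}A_\sigma$ and $2^{-K_0}\beta^\top$ are at most $1$. Let $K\ge K_0$, and reserve data registers for a vector $\xi$ and an output $o$. We use the following sequences of actions.
\begin{itemize}
\item The \emph{opening program} makes every register and every $a$-relay copy $a$. It then sets $\xi:=2^{-K_0}\alpha$.
\item The \emph{program of $\sigma\in\Gamma$} sets $\xi:=2^{-K}A_\sigma\xi$. It applies $2^{-K_0}A_\sigma$, and then averages each coordinate $K-K_0$ times with $a$.
\item The \emph{closing program} sets $o:=2^{-K_0}\beta^\top\xi$.
\end{itemize}
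Only the opening program uses $b$. The programs have $O(K)$ actions, and the number of registers does not depend on $K$.

\subsection{Tokens and Rounds}
An i.i.d.\ schedule rarely performs the actions in the right order. The tokens detect whether it has done so. They are the vertices of a directed \emph{control graph}, which consists of:
\begin{itemize}
\item a path from $s_0$ to a hub $h$, carrying the opening program;
\item for each $\sigma\in\Gamma$, a cycle through $h$ with $H\ge2$ \emph{inner} vertices, carrying the program of $\sigma$;
\item a path from $h$ to a vertex $z$, carrying the closing program, followed by an arc $z\to m$.
\end{itemize}
These pieces meet only at $h$. Each arc carries at most one action. The arcs leaving $h$ and the arc $z\to m$ carry none. The number $H=O(K)$ is the same for all cycles.

To \emph{erase} a token is to match it with one of its $b$-relays, which it copies. It uses the first relay unless that relay is otherwise occupied. The rounds are as follows. In each round, every token that is not spared is erased.
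\begin{center}
\begin{tabular}{lll}
\hline
Round & Interactions & Spared tokens\\
\hline
arc $s\to s'$ & $s'\Leftarrow s$, and the action of the arc & $s,s'$\\
$\mathsf S$ & $s_0\Leftarrow a$ & $s_0$\\
$\mathsf I$ & every register moves halfway to its $a$-relay & inner vertices\\
$\mathsf F$ & $z\leftrightarrow o$ & $z$\\
$\mathsf R$ & $a$ meets $m$, with $G_{m,a}=\mathbf 1_{[0,1]}$ and $G_{a,m}=0$ & $m$\\
$\mathsf U_v$, $v$ a relay or register & $v\Leftarrow b$ if $v$ is a $b$-relay, otherwise $v\Leftarrow a$ & none\\
$\mathsf O$ & none & none\\
\hline
\end{tabular}
\end{center}
Each round is a matching. Put
\[
q=\frac1{2^K+|\Gamma|+1}.
\]
Round $\mathsf I$ has probability $\frac12-q$. Every other round except $\mathsf O$ has probability $q$, and $\mathsf O$ takes the remainder. There are $O(K)$ rounds, so we can compute a $K$ for which the remainder is positive. This completes the construction.

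Round $\mathsf I$ halves the positions of all registers and has probability just below $\frac12$. Its many possible placements will compensate exactly for the small probability of following a cycle correctly.

\subsection{The Drift of the Leaders}
The \emph{waiting rounds} of a token $s\ne m$ are the arcs leaving $s$, together with $\mathsf I$ if $s$ is inner and $\mathsf F$ if $s=z$. A sequence of rounds is \emph{legal} if it has the form
\begin{equation}\label{eq:legal}
u=\mathsf S\,W_0\,e_1\,W_1\,e_2\cdots W_{l-1}\,e_l .
\end{equation}
Here $e_1,\dots,e_l$ are the arcs of a walk $s_0,s_1,\dots,s_l=m$, and $W_i$ is a possibly empty sequence of waiting rounds of $s_i$. The \emph{route} of $u$ is the word over $\Gamma$ that lists the cycles traversed. We call $u$ \emph{loaded} if it contains $\mathsf F$. Let $P(u)$ be the product of the probabilities of its rounds.

Let $\Omega$ be the sequence of all the rounds $\mathsf U_v$, in a fixed order, followed by $\mathsf O$. After $\Omega$, the positions of the followers do not depend on their earlier positions. Let $J_n$ be a sum of $n$ independent variables that equal $l\ge0$ with probability $(1-\rho)\rho^l$, where $\rho=(1-2q)/(1-q)$.

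\begin{lemma}\label{lem:legal}
\begin{enumerate}[(a)]
\item Let $u$ be legal, with route $w$ and $j$ rounds $\mathsf I$. Whatever the initial positions of the followers, the position $x(u)$ of $m$ after $u$ is $0$ if $u$ is not loaded, and otherwise
\[
x(u)=2^{-2K_0-1-K|w|-j}f(w).
\]
\item There is a constant $C_0>0$ such that, summing over the loaded $u$ with given $w$ and $j$,
\[
\sum_u\frac{P(u)}{x(u)}=C_0\,\frac{\PP(J_{H|w|}=j)}{f(w)} .
\]
At least half of this sum comes from sequences with $|u|\le C(|w|+j+1)$.
\item Consider a round $\mathsf R$ that comes after an occurrence of $\Omega$. Either it ends an occurrence of $u\mathsf R^i$ for a unique legal $u$ and $i\ge1$, or the position of $m$ is at least $\frac12$.
\end{enumerate}
\end{lemma}

Let $t_0<t_1<\cdots$ be the times at which occurrences of $\Omega$ begin. The rounds of $\Omega$ are distinct, so its occurrences cannot overlap. Hence the \emph{blocks} of the schedule on $[t_j,t_{j+1})$ are i.i.d.\ and independent of the schedule before $t_0$. During $\Omega$ the leaders are not influenced and every follower is overwritten. Therefore $Y_j=Y(t_j)$ is a Markov chain. Its drift towards zero,
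\[
\delta(y)=-\EE[Y_{j+1}-Y_j\mid Y_j=y],
\]
is a bounded odd function.

\begin{lemma}\label{lem:drift}
As $y\to\infty$, we have $y\delta(y)\to0$ under (C1) and $y\delta(y)\to\infty$ under (C2). Under (C3), there is an $\epsilon\in(0,\frac12)$ such that $y\delta(y)\ge y^{2\epsilon}$ for all large $y$.
\end{lemma}

Lemmas~\ref{lem:legal} and~\ref{lem:drift} are proved in Appendices~\ref{app:legal} and~\ref{app:drift}. The noise does not disturb the computation because the followers are linear. Given a legal sequence, it only adds a centered Gaussian variable to the opinion that $m$ delivers.

\section{Concluding Remarks}
For SBC dynamics with Gaussian noise, averaging and copying, and a general law of matchings, one bounded confidence link turns stability from a decidable property into a $\Sigma^0_2$-complete one. Decidable stability criteria and computable time-uniform bounds must therefore use further structure of the network.

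The construction uses copying, correlated meetings within a round, exactly tuned probabilities, and a number of agents that grows with the machine. We do not know whether undecidability persists with averaging alone, with one meeting per time step, or with a fixed number of agents. Our results do not address the conjecture of \cite{SCJ} on bistar graphs, where followers have no influence on leaders.

\appendices

\section{Proofs of Lemma~\ref{lem:basic} and Proposition~\ref{prop:linear}}
\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The process $\bar X(t)$ is a Markov chain on the hyperplane of vectors with zero sum. Let $\mathcal P$ be its kernel and $\phi$ the standard Gaussian density on that hyperplane. Each $\mathcal P(x,\cdot)$ is a mixture of translates of $\phi$, so its density is positive and bounded by $\phi(0)$.

Tightness gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Assume (c). The averages $\pi_n=\frac1n\sum_{t=1}^n\mathcal P^t(0,\cdot)$ have uniformly bounded densities. Along a subsequence, these converge weak-$*$ in $L^\infty$ to the density of a nonzero finite measure $\pi$. For bounded Borel sets $A$ and $A'$,
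\[
\int_{A'}\mathcal P(x,A)\,\pi_n(dx)\le\pi_n(A)+\frac1n .
\]
Passing to the limit and enlarging $A'$ gives $\pi\mathcal P\le\pi$. Both sides have the same mass, so $\pi$ is invariant. Normalize it.

Doob's theorem \cite{KS} states that a chain with mutually equivalent transition probabilities and an invariant probability converges to that probability in total variation from every state. This proves (a) and the convergence statement.

By uniqueness, $\pi$ is symmetric under $x\mapsto-x$. It is therefore the law of a symmetric vector $U$, the state after the interactions, plus independent Gaussian noise. Its density is
\[
\phi(x)\,\EE\big[e^{-\|U\|^2/2}\cosh\langle x,U\rangle\big]\ge c\,\phi(x).
\]
Since $\mathcal P(0,\cdot)$ has density $\phi$, invariance gives $\mathcal P^t(0,\cdot)\le\pi/c$ for all $t\ge1$.

Finally, for each of the finitely many schedules up to time $t$, the event $\{D(t)>k\}$ is a Boolean combination of rational linear inequalities in the noise variables. Its Gaussian measure is computable.
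\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Here $X(t+1)=M(t)X(t)+n(t)$ with i.i.d.\ stochastic matrices $M(t)$. A stochastic matrix is \emph{scrambling} if no two rows have disjoint supports. There are finitely many zero patterns, so we can decide whether some product of the possible matrices is scrambling.

Suppose that one is, and that it has length $l$. It shrinks the range of every vector by a fixed factor less than $1$, and no stochastic matrix increases the range. Hence $\EE D(t+l)\le(1-c)\EE D(t)+C$, and the network is stable by Lemma~\ref{lem:basic}.

Otherwise, two rows of $M(t-1)\cdots M(0)$ have disjoint supports. The same two rows of $M(t-1)\cdots M(s)$ then have disjoint supports for every $s\le t$. Given the schedule, the corresponding opinion difference is Gaussian with variance at least $2t/|\mathcal V|$. So the network is unstable.
\end{proof}

\section{Proof of Lemma~\ref{lem:words}}
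\label{app:words}
The alphabet $\Gamma$ consists of the transitions of $\mathcal M$ and four symbols $\mathtt c_0,\mathtt c_1,\mathtt c_2,\mathtt p$. A \emph{transcript} is a word
\[
w=B_0\tau_1B_1\cdots\tau_LB_L,\qquad B_i=\mathtt c_0^{\,n_{i0}}\mathtt c_1^{\,n_{i1}}\mathtt c_2^{\,n_{i2}},\quad L\ge1,
\]
with the following properties. The transitions $\tau_1,\dots,\tau_L$ form a path from the initial state to a flagged state. We have $n_{01}=n_{02}=0$. Finally, $n_{i-1,j}=0$ whenever $\tau_i$ requires counter $j$ to be zero. Transcripts form a regular language. A transcript is \emph{true} if its path is an initial segment of the run of $\mathcal M$.

Put $N=n_{00}$, $z_{i0}=n_{i0}$, and $z_{ij}=n_{i0}+n_{ij}$ for $j=1,2$. Let $d_{ij}\in\{-1,0,1\}$ be the change that $\tau_i$ makes to counter $j$, and let $d_{i0}=0$. Define the errors
\[
\eta_{ij}=z_{ij}-2^{d_{ij}}z_{i-1,j}\in\tfrac12\mathbb Z,\qquad E=\sum_{i=1}^L\sum_{j=0}^2|\eta_{ij}| .
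\]

\begin{claim}\label{cl:robust}
A transcript with $E<N/4$ is true.
\end{claim}
\begin{proof}
We have $z_{ij}\ge z_{i0}\ge N-E$. So both $z_{ij}$ and $z_{ij}-\eta_{ij}$ exceed $N/2$, and
\[
|\ln z_{ij}-\ln z_{i-1,j}-d_{ij}\ln2|\le2|\eta_{ij}|/N .
\]
Let $\kappa_{ij}=\sum_{l\le i}d_{lj}$. Since $z_{0j}=N$ for every $j$, summing gives, for $j=1,2$,
\[
|\ln(z_{ij}/z_{i0})-\kappa_{ij}\ln2|\le2E/N<\ln2 .
\]
As $z_{ij}\ge z_{i0}$, the integer $\kappa_{ij}$ is nonnegative. If $\tau_{i+1}$ requires counter $j$ to be zero, then $z_{ij}=z_{i0}$, and so $\kappa_{ij}=0$. Thus every transition of the path can be executed.
\end{proof}

\begin{claim}\label{cl:sum}
The sum of $|w|\,2^{-N-7L-4E}$ over all transcripts is finite.
\end{claim}
\begin{proof}
We have $z_{ij}\le2^i(N+E)$, and hence $|w|\le6\cdot2^L(N+E+1)$. Each term is therefore at most $C2^{-N/2-6L-2E}$. A transcript is determined by its path, $N$ and its $3L$ errors. There are at most $2^L$ paths of length $L$, and $\sum_{\eta\in\frac12\mathbb Z}2^{-2|\eta|}=3$. So the sum is at most $C\sum_L(54/64)^L$.
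\end{proof}

On transcripts, define
\[
f_0(w)=2^{7L-N}\prod_{i=1}^L\prod_{j=0}^2\big(2^{12\eta_{ij}}+2^{-12\eta_{ij}}\big).
\]
Then $f_0\ge2^{-N+7L+12E}$. By Claim~\ref{cl:robust},
\begin{equation}\label{eq:false}
f_0(w)\ge2^{N+7L+4E}\qquad\text{if $w$ is not true.}
\end{equation}
For transcripts $w$ and $l\ge0$, put
\[
f_1(w)=f_0(w),\qquad f_2(w\,\mathtt p^l)=f_0(w)\big(1+4^{N-20L}\big)\big(1+2^{l-8|w|}\big).
\]
On every remaining word of length $n$, give each function the value $(2|\Gamma|)^n$. These words contribute at most $2$ to the sum in (C1).

\emph{Recognizability.} A function is recognizable exactly when a finite automaton with nonnegative dyadic weights computes it, by summing the products of the weights along its accepting runs. Direct sums and Kronecker products show that sums and products of such functions are recognizable. Indicators of regular languages are recognizable as well.

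Expand the product in $f_0$ as a sum over one sign for each $\eta_{ij}$. In each term, a symbol of $B_i$ contributes an integer power of $2$. This power depends only on the symbol, on whether $B_i$ is the first or last block, on $\tau_{i+1}$, and on the signs with first index $i$ or $i+1$. An automaton remembers the signs with index $i$, guesses the other data when it enters $B_i$, and checks the guessed transition, or the end of the word, when it leaves. Its accepting runs correspond bijectively to the choices of signs. The factors $2^{7L}$, $4^{N-20L}$, $2^{l-8|w|}$ and $(2|\Gamma|)^n$ are computed by deterministic automata. So $f_1$ and $f_2$ are effectively recognizable.

\emph{Exact transcripts.} Let $L\in\mathcal S(\mathcal M)$ and $N\ge1$. Let $\kappa_{i1},\kappa_{i2}$ be the counter values along the run. Setting $z_{i0}=N$ and $z_{ij}=2^{\kappa_{ij}}N$ gives a transcript $w^{L,N}$ with $E=0$. It satisfies
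\begin{equation}\label{eq:exact}
f_0(w^{L,N})=2^{10L-N},\qquad |w^{L,N}|=L+N\sum_{i=0}^L\lambda_i,
\end{equation}
where $\lambda_i=2^{\kappa_{i1}}+2^{\kappa_{i2}}-1$. Note that $\lambda_0=1$ and $1\le\lambda_{i+1}\le2\lambda_i$.

\emph{Part (a).} If $\mathcal S(\mathcal M)$ is empty, no transcript is true, and (C1) follows from \eqref{eq:false} and Claim~\ref{cl:sum}. Otherwise, \eqref{eq:exact} with a fixed $L$ gives (C3).

\emph{Part (b).} Suppose that $\mathcal S(\mathcal M)$ is finite. Then $L$ is bounded on true transcripts. Together with \eqref{eq:false}, this gives
\[
f_0(w)\big(1+4^{N-20L}\big)\ge c\,2^{N+7L+4E}
\]
for every transcript. Also $\sum_{l\ge0}(1+2^{l-8|w|})^{-1}\le8|w|+2$. Claim~\ref{cl:sum} now gives (C1).

Suppose that $\mathcal S(\mathcal M)$ is cofinite. For large $L$, let $\ell_L=|w^{L,20L}|$. By \eqref{eq:exact},
\[
20L^2\le\ell_L\le41L\,2^L,\qquad \ell_L<\ell_{L+1}\le6\ell_L .
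\]
Given a large $n$, choose $L$ with $\ell_L\le n<\ell_{L+1}$, and append $n-\ell_L\le5\ell_L$ symbols $\mathtt p$ to $w^{L,20L}$. On the resulting word, $2^{10L-2}\le1/f_2\le2^{10L}$. For large $n$, the left side is at least $n^3$ and the right side is at most $2^{3\sqrt n}$. This is (C2). \hfill$\square$

\section{Proof of Lemma~\ref{lem:legal}}
\label{app:legal}
Given a sequence of rounds, trace the token $m$ backwards in time as follows. Suppose that the trace is at $s$. If the preceding round is an arc into $s$, move to the tail of that arc. If it is a waiting round of $s$, or if $s=m$ and it is $\mathsf R$, stay at $s$. If $s=s_0$ and it is $\mathsf S$, stop with success. Every other round erases $s$; in that case stop with failure. These cases are mutually exclusive. So the trace succeeds exactly when the sequence ends in $u\mathsf R^i$ with $u$ legal and $i\ge0$. It determines $u$, $i$ and the decomposition \eqref{eq:legal} uniquely.

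\emph{Part (a).} On positions, every action is idempotent. After the opening program, all $a$-relays are at $0$, so $\mathsf I$ multiplies the vector of register positions by $\frac12$. The actions on the cycles do not use $b$. They are therefore linear maps of that vector, and they commute with $\mathsf I$. The only vertex with several outgoing arcs is $h$, and these carry no action.

Consequently, when $s_i\ne z$, the sequence $W_ie_{i+1}$ has the effect of one application of the action of $e_{i+1}$, and of one halving for each $\mathsf I$ in $W_i$. When the walk reaches $z$, the position of $o$ is $2^{-2K_0-K|w|-j}f(w)$. The position of $z$ is $0$, as it has been copied from $a$ along the walk. One or more rounds $\mathsf F$ replace it by half the position of $o$. Finally $m$ copies $z$.

\emph{Part (b).} By uniqueness of \eqref{eq:legal}, the sum of $P(u)$ factors over the pieces $W_ie_{i+1}$. A visit to $h$ contributes
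\[
\frac{q}{1-(|\Gamma|+1)q}=2^{-K}.
\]
A visit to an inner vertex with exactly $l$ rounds $\mathsf I$ contributes
\[
\frac{q\,(\frac12-q)^l}{(1-q)^{l+1}}=2^{-l}(1-\rho)\rho^l .
\]
There are $|w|+1$ visits to $h$ and $H|w|$ visits to inner vertices. The other pieces, including the one at $z$ that must contain $\mathsf F$, contribute a positive constant. Thus $\sum_uP(u)$ is a constant multiple of $2^{-K|w|-j}\,\PP(J_{H|w|}=j)$. Dividing by $x(u)$ gives the formula.

Now choose one of these $u$ with probability proportional to $P(u)$, and condition on the number of rounds $\mathsf I$ in each piece. The other waiting rounds form $O(|w|+j+1)$ runs, each of bounded mean length. Markov's inequality gives the statement about $|u|$.

\emph{Part (c).} If the trace fails, it does so at an erasure no earlier than the last round of $\Omega$. All $b$-relays are then at $1$, so the erased token takes position $1$. This position is copied along the trace. It can change only during the single stay of the trace at $z$. The rounds of that stay are $\mathsf F$ and $z\to m$, and together they replace it at most by its average with one nonnegative position. So the position of $m$ is at least $\frac12$. \hfill$\square$

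\section{Proof of Lemma~\ref{lem:drift}}
\label{app:drift}
Let $\psi(x)=\frac x2\mathbf 1\{|x|\le1\}$. In a round $\mathsf R$, leader $a$ receives the \emph{kick} $\psi(X_m-X_a)$. During consecutive rounds $\mathsf R$, the difference $X_m-X_a$ follows
\[
Q_{i+1}=Q_i-\psi(Q_i)+\zeta_i,
\]
where the $\zeta_i$ are independent centered Gaussian variables of variance $2$. Let $\Psi_i(r,\nu)=\EE\psi(Q_i)$ when $Q_1$ is Gaussian with mean $r$ and variance $\nu\ge2$.

\begin{claim}\label{cl:kick}
\begin{enumerate}[(i)]
\item $\Psi_i(r,\nu)$ is odd in $r$, and nonnegative for $r\ge0$.
\item $|r\Psi_i(r,\nu)|\le Ci$ for all $r,\nu,i$, and $r\Psi_i(r,\nu)\to0$ as $r\to\infty$ for fixed $\nu,i$.
\item $\Psi_1(r,\nu)\ge c\,\nu^{-3/2}$ for $\frac12\le r\le3$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $\phi_\nu$ be the centered Gaussian density of variance $\nu$. Consider the class of bounded odd functions $\chi$ that are nonnegative on $[0,\infty)$. The identity
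\begin{equation}\label{eq:reflect}
(\chi*\phi_\nu)(r)=\int_0^\infty\chi(x)\,\phi_\nu(x+r)\big(e^{2xr/\nu}-1\big)\,dx
\end{equation}
shows that this class is closed under Gaussian convolution. It is also closed under composition with the odd, sign-preserving map $x\mapsto x-\psi(x)$. Since $\Psi_i(\cdot,\nu)$ is obtained from $\psi$ by these operations, (i) follows. Taking $\chi=\psi$ in \eqref{eq:reflect} gives (iii).

For (ii), note that $Q$ is a Gaussian random walk until it first enters $[-1,1]$. Hence, for $|r|\ge2$,
\[
|\Psi_i(r,\nu)|\le\sum_{l<i}\phi_{\nu+2l}(|r|-1).
\]
Both assertions follow, since $\sup_\nu\phi_\nu(x)\le1/x$ for $x>0$ and $|\Psi_i|\le\frac12$.
\end{proof}

Consider a block that starts with $Y=y>0$, and shift time so that it occupies $[0,T)$. Put
\begin{equation}\label{eq:Z}
Z=\sum_{t<T}\Big(1+\sum_{v}|n_v(t)|\Big).
\end{equation}
The law of $Z$ does not depend on $y$. It has an exponential moment, because $T$ has one and is independent of the noise. Throughout the block, $|Y(t)-y|\le Z$.

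Regard the noise and the kicks as additive disturbances of the linear dynamics. Stochastic matrices do not increase the maximum norm. So, if $x_v(t)\in[0,1]$ is the position of $v$,
\begin{equation}\label{eq:track}
|X_v(t)-X_a(0)-x_v(t)\,y|\le Z\qquad\text{for }|\Omega|\le t\le T .
\end{equation}

The noise is centered, so $\delta(y)$ is the expected sum of the kicks in the block. We split the rounds $\mathsf R$ according to Lemma~\ref{lem:legal}(c). If a round does not end a sequence $u\mathsf R^i$, then \eqref{eq:track} shows that a nonzero kick requires $2Z\ge y/2-1$. There are at most $Z$ rounds in the block, so these kicks contribute $O(e^{-cy})$.

Next consider an occurrence of $u\mathsf R^i$ that begins at time $s$. Condition on the whole schedule and on the noise before $s$. There are no kicks during $u$. By Lemma~\ref{lem:legal}(a), $X_m-X_a$ at the end of $u$ is Gaussian with mean $x(u)Y(s)$, and with a variance $\nu(u)$ that depends only on $u$. Each step contributes to $\nu(u)$ the squared Euclidean distance between two probability vectors, and the last step contributes $2$. So $2\le\nu(u)\le2|u|$. The conditional mean of the last kick is $\Psi_i(x(u)Y(s),\nu(u))$.

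The sequence $u\mathsf R^i$ contains no round of $\Omega$, so each of its occurrences lies within one block. By the law of large numbers, their expected number per block is $\EE[T]P(u)q^i$. Moreover, $Y(s)\in[y/2,3y/2]$ unless $Z>y/2$, and this exceptional event contributes $O(e^{-cy})$. Therefore, up to an error $O(e^{-cy})$, the ratio $\delta(y)/\EE[T]$ lies between
\begin{equation}\label{eq:sandwich}
\sum_{u,i}P(u)q^i\inf_{y'}\Psi_i(x(u)y',\nu(u))
\quad\text{and}\quad
\sum_{u,i}P(u)q^i\sup_{y'}\Psi_i(x(u)y',\nu(u)),
\end{equation}
where $y'$ ranges over $[y/2,3y/2]$. By Claim~\ref{cl:kick}(i), all terms are nonnegative, and those with $u$ not loaded vanish.

\emph{Under (C1).} Multiply the upper sum by $y$. By Claim~\ref{cl:kick}(ii), each loaded term tends to zero and is at most $Ciq^iP(u)/x(u)$. By Lemma~\ref{lem:legal}(b),
\[
\sum_{u\text{ loaded}}\frac{P(u)}{x(u)}=C_0\sum_w\frac1{f(w)}<\infty .
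\]
Dominated convergence gives $y\delta(y)\to0$.

\emph{Under (C2) or (C3).} Put $\theta=K+H\rho/(1-\rho)$. Suppose that, for each large $y$, we have a word $w$, with $|w|\to\infty$, such that
\begin{equation}\label{eq:scale}
\theta|w|-\log_2f(w)=\log_2y+O\big(\sqrt{|w|}\big).
\end{equation}
Choose the integer $j$ for which the loaded value in Lemma~\ref{lem:legal}(a) satisfies $1\le x(u)y<2$. By \eqref{eq:scale}, $j=\EE J_{H|w|}+O(\sqrt{|w|})$. The local limit theorem for sums of i.i.d.\ geometric variables gives $\PP(J_{H|w|}=j)\ge c|w|^{-1/2}$.

By Lemma~\ref{lem:legal}(b), the loaded sequences with this $w$ and $j$, and with $|u|\le C|w|$, have $\sum_u P(u)\ge c|w|^{-1/2}/(yf(w))$. Keep only these sequences and $i=1$ in the lower sum of \eqref{eq:sandwich}. Claim~\ref{cl:kick}(iii) gives
\[
y\delta(y)\ge\frac{c}{|w|^2f(w)}-Cye^{-cy}.
\]

Under (C2), take the word of length $n=\lfloor\theta^{-1}\log_2y\rfloor$. Then \eqref{eq:scale} holds, and $y\delta(y)\ge cn-o(1)\to\infty$.

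Under (C3), take $w^N$ with $N=\lfloor(\theta c_1+1)^{-1}\log_2y\rfloor$. Then \eqref{eq:scale} holds with a bounded error, and $y\delta(y)\ge c\,y^{1/(\theta c_1+1)}/(\log y)^2$ for large $y$. Any $\epsilon>0$ with $2\epsilon<1/(\theta c_1+1)$ works. \hfill$\square$

\section{Proof of Proposition~\ref{prop:compile}}
\label{app:compile}
Let $\Delta$ be the increment of the chain $(Y_j)$ from $y$. Then $\EE\Delta=-\delta(y)$ and $|\Delta|\le Z$, with $Z$ as in \eqref{eq:Z}. The noise of $b$ in the last round of the block is a standard Gaussian summand of $\Delta$, independent of the rest of $\Delta$. Thus $1\le\EE\Delta^2\le C$.

Under $\PP_0$, the variable $Y_0=Y(t_0)$ has an exponential moment. Let $Z_j$ be the variable \eqref{eq:Z} for block $j$. It is independent of all that happens before $t_j$. By \eqref{eq:track},
\begin{equation}\label{eq:diam}
D(t_{j+1})\le|Y_j|+2Z_j .
\end{equation}
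In the Taylor expansions below, the event $|\Delta|>|y|/2$ is absorbed in the error terms by the exponential moment of $Z$. By symmetry we write them for $y>0$.

\emph{Under (C1).} The function $y\delta(y)$ is bounded, so $\EE Y_n^2\le C(n+1)$. For large $y$,
\[
\EE|y+\Delta|^{3/2}-y^{3/2}
=y^{-1/2}\Big(\tfrac38\EE\Delta^2-\tfrac32y\delta(y)+O(1/y)\Big)\ge0 .
\]
It suffices to prove \eqref{eq:null} for large $k$. Let $V(y)=\max(|y|,k)^{3/2}$. Then $\EE V(y+\Delta)\ge V(y)$ for $|y|>k$. For $|y|\le k$, the Gaussian summand of $\Delta$ gives $\EE V(y+\Delta)\ge V(y)+c_k$ for some $c_k>0$. Summing and using Jensen's inequality,
\[
c_k\sum_{j<n}\PP_0(|Y_j|\le k)\le\EE V(Y_n)=O(n^{3/4}).
\]
The event that $\Omega$ begins at time $t$ is independent of $Y(t)$, and $t_j\ge j$. Hence
\[
P(\Omega)\sum_{t<n}\PP_0(|Y(t)|\le k)\le\sum_{j<n}\PP_0(|Y_j|\le k).
\]
This proves \eqref{eq:null}.

\emph{Under (C2) or (C3).} Since $y\delta(y)\to\infty$, there is a $k$ such that, for all $y$,
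\[
\EE(y+\Delta)^2-y^2=\EE\Delta^2-2y\delta(y)\le-1+C\,\mathbf 1\{|y|\le k\}.
\]
Summing gives $\sum_{j<n}\PP_0(|Y_j|\le k)\ge cn$ for large $n$. By \eqref{eq:diam}, there is a $k'$ with $\sum_{j<n}\PP_0(D(t_{j+1})\le k')\ge cn/2$. By the law of large numbers, $\PP(t_n>2n\EE T)\to0$. Therefore
\[
\sum_{t\le2n\EE T}\PP_0(D(t)\le k')\ge cn/2-o(n),
\]
and the network is stable by Lemma~\ref{lem:basic}.

\emph{Concentration under (C3).} Let $V(y)=\exp(|y|^\epsilon)$, with $\epsilon$ from Lemma~\ref{lem:drift}. We have $V(y+x)\le V(y)e^{|x|^\epsilon}$, and $V''(y)\le y^{2\epsilon-2}V(y)$ for $y>0$. So, for large $y$,
\[
\EE V(y+\Delta)-V(y)\le V(y)\big(-\epsilon y^{3\epsilon-2}+Cy^{2\epsilon-2}\big)\le-\sqrt{V(y)} .
\]
It follows that $\EE V(y+\Delta)\le V(y)-\sqrt{V(y)}+C$ for every $y$. Summing gives $\sum_{j<n}\EE\sqrt{V(Y_j)}\le Cn$.

Interactions do not increase $D$. By \eqref{eq:diam}, we therefore have $D(t)\le|Y_{j-1}|+2Z_{j-1}+2Z_j$ throughout block $j\ge1$. That block has at most $Z_j$ rounds. Hence
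\begin{align*}
\sum_{t<n}\PP_0(D(t)\ge k)
&\le\EE t_1+\sum_{j=1}^{n}\Big(\EE[Z]\,\PP_0(|Y_{j-1}|\ge k/2)+Ce^{-ck}\Big)\\
&\le\EE t_1+Cn\exp(-ck^\epsilon).
\end{align*}
Divide by $n$ and let $n\to\infty$. This gives $\pi(D\ge k)\le C\exp(-ck^\epsilon)$. The bound $\PP_0(\bar X(t)\in\cdot)\le C\pi(\cdot)$ of Lemma~\ref{lem:basic} now yields \eqref{eq:conc}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{DeGroot} M. H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol. 69, 1974.
\bibitem{Deffuant} G. Deffuant, D. Neau, F. Amblard, and G. Weisbuch, ``Mixing beliefs among interacting agents,'' \emph{Adv. Complex Syst.}, vol. 3, 2000.
\bibitem{HK} R. Hegselmann and U. Krause, ``Opinion dynamics and bounded confidence: models, analysis and simulation,'' \emph{J. Artif. Soc. Soc. Simul.}, vol. 5, 2002.
\bibitem{BCV} F. Baccelli, A. Chatterjee, and S. Vishwanath, ``Pairwise stochastic bounded confidence opinion dynamics: Heavy tails and stability,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
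\bibitem{Woo} J. O. Woo, F. Baccelli, and S. Vishwanath, ``On the steady state of continuous time stochastic opinion dynamics with power law confidence,'' arXiv:1711.00881.
\bibitem{SCJ} Sushmitha Shree S, A. Chatterjee, and K. Jagannathan, ``Finite time bounds for stochastic bounded confidence dynamics,'' arXiv:2212.13387.
\bibitem{BBKPT} V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, ``Deciding stability and mortality of piecewise affine dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol. 255, 2001.
\bibitem{Gamarnik} D. Gamarnik, ``On deciding stability of constrained homogeneous random walks and queueing systems,'' \emph{Math. Oper. Res.}, vol. 27, 2002.
\bibitem{GK} D. Gamarnik and D. Katz, ``On deciding stability of multiclass queueing networks under buffer priority scheduling policies,'' \emph{Ann. Appl. Probab.}, vol. 19, 2009.
\bibitem{Chazelle} B. Chazelle, ``Diffusive influence systems,'' \emph{SIAM J. Comput.}, vol. 44, 2015.
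\bibitem{ACFO} D. Acemoglu, G. Como, F. Fagnani, and A. Ozdaglar, ``Opinion fluctuations and disagreement in social networks,'' \emph{Math. Oper. Res.}, vol. 38, 2013.
\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems Control Lett.}, vol. 41, 2000.
\bibitem{ABK} S. Almagor, U. Boker, and O. Kupferman, ``What's decidable about weighted automata?'' in \emph{Proc. ATVA}, 2011.
\bibitem{DGM} L. Daviaud, P. Guillon, and G. Merlet, ``Comparison of max-plus automata and joint spectral radius of tropical matrices,'' arXiv:1612.02647.
\bibitem{HKPV} T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya, ``What's decidable about hybrid automata?'' \emph{J. Comput. System Sci.}, vol. 57, 1998.
\bibitem{Lamperti} J. Lamperti, ``Criteria for stochastic processes II: Passage-time moments,'' \emph{J. Math. Anal. Appl.}, vol. 7, 1963.
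\bibitem{BO} V. D. Blondel and A. Olshevsky, ``How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard,'' arXiv:1202.3167.
\bibitem{Minsky} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Soare} R. I. Soare, \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
\bibitem{KS} A. Kulik and M. Scheutzow, ``A coupling approach to Doob's theorem,'' \emph{Rend. Lincei Mat. Appl.}, vol. 26, 2015.
\end{thebibliography}

\end{document}
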